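# The Joint Privacy Loss of Noisy and Exact Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data curators often publish some statistics exactly and protect others with differential privacy (DP). The two privacy losses do not add. We determine the loss of the combined release when the exact statistic is a sum over records and the adversary regards the other records as a random sample. The worst case over all $\epsilon$-DP mechanisms, including those designed after seeing the exact statistic, is group privacy for a group of size $r$. Here $r-1$ is the number of other records that must be changed, inconspicuously, to offset a change in the target's record. We prove finite-sample upper and lower bounds for every record distribution, and they coincide in large samples. We then compute $r$. The first $d$ moments of a continuous variable give $r=d+1$, and any smooth $d$-parameter estimator gives $r\le d+2$. The mean and covariance of $p$-dimensional Gaussian data give $p+2\le r\le p+4$ once $n\ge p^{2+o(1)}$. A sum in a group of order $n^\gamma$ gives $r\le\lfloor\gamma\rfloor+2$ for the membership of most records, whatever their distribution, and this is optimal.

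## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a randomized release reveals about one record, and its composition theorems allow a curator to account for many such releases. This accounting stops as soon as one statistic is published without noise. Yet exact statistics are common: population totals are required by law, papers report means and covariances, and synthetic data are made to match moments of the confidential file.

Seeman, Reimherr and Slavković (2022) call the result *partially private data*. It consists of an exact statistic $Z$ and a noisy release $Y$ whose mechanism may depend on $Z$. They ask what can be guaranteed about the two together. Because $Z$ is a deterministic function of the data, they turn to the law of $Y$ given $Z$ and define a Pufferfish guarantee for it, $\epsilon$-TP. This leaves open the loss of the pair $(Y,Z)$. It also leaves open what an ordinary $\epsilon$-DP guarantee is worth once $Z$ is public.

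We answer both questions under a sampling model. An exact sum multiplies the privacy budget by an integer, and we identify that integer.

### 1.1 Contributions

We introduce the *repair number*, which depends only on the record distribution, the statistic, the secret and a sample-size parameter. 1) We prove that it governs the joint loss of $(Y,Z)$. The upper bound holds for all DP mechanisms at once, and the lower bound uses a single query of sensitivity one (Theorem 2). For a fixed model the two agree (Corollary 3). 2) We deduce an approximate $\epsilon$-TP guarantee (Corollary 4). 3) We compute the multiplier for real-valued statistics, and extend the upper bound to smooth estimators that are not sums (Theorems 5 and 6). 4) We determine it to within two for high-dimensional means and covariances, at nearly the smallest sample size that allows any privacy (Theorem 7). 5) We find the optimal distribution-free multiplier for discrete sums (Theorem 8).

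**Broader Impacts:** The results let a curator keep ordinary DP accounting and correct it once, at the end, for the exact statistics. The correction can be large even when those statistics are harmless alone. Our guarantees assume that the adversary is uncertain about many records. Some such assumption is unavoidable, since an adversary who knows all other records can subtract them from an exact sum.

### 1.2 Related literature

Kifer and Machanavajjhala (2011) showed that exact constraints can defeat DP. Later work restricts the DP comparison to databases that satisfy the constraints (He et al., 2014; Gong and Meng, 2020; Bailie et al., 2025). The closest notion to ours is the *semi-adjacency parameter* of Cho and Awan (2024): the number of changes needed, in the worst case, to replace one record while preserving the exact statistic. It permits any compensating values, however implausible. Example 2 shows that it can equal $2$ while the inferential multiplier is unbounded.

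A second line of work shows that exact statistics can be private against uncertain adversaries (Bhaskar et al., 2011; Bassily et al., 2013; Kifer and Machanavajjhala, 2014). Such guarantees need not compose (Bai et al., 2026). Song et al. (2017) and Seeman et al. (2022) calibrate noise to an $\infty$-Wasserstein distance between conditional laws. To our knowledge, the worst-case loss of an exact sum combined with an arbitrary DP release has not been determined under a sampling model.

Our proofs borrow several ideas. Spread measures come from the theory of thresholds (Talagrand, 2010; Frankston et al., 2021), and our planting calculation is akin to that of Mossel et al. (2022). The block coupling adapts Mineka (1973) and the clone argument of Feldman et al. (2021). Releasing a noisy distance to a set goes back to Dwork and Lei (2009). The rank argument in Theorem 5 is that of Terracini's lemma. Ting et al. (2008) used rotations preserving mean and covariance for data masking.

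## 2 Privacy loss of the combined release

Complete proofs are in Appendix A. Records lie in a Polish space $\mathcal X$. The database is $X=(X_0,X_1,\dots,X_n)$, where $X_0$ is the target's record and $X_1,\dots,X_n$ are iid with law $P$. We write $\mathbb P_a$ for probabilities when $X_0=a$. A secret is a pair $a\ne b$. Membership is the case $b=\bot$, a symbol meaning "absent."

Let $t$ be a Borel map from $\mathcal X$ to a Polish abelian group $\mathcal Z$, such as $\mathbb R^d$ or a finite group. For any tuple $u$, put $S(u)=\sum_j t(u_j)$. Let $S_k$ denote this sum over $k$ independent draws from $P$. The curator publishes
$$Z=S(X),\qquad Y\sim M_Z(X).$$
We call the mechanism $M$ $\epsilon$-DP if each $M_z$ is $\epsilon$-DP under replacement of one record. Its dependence on $z$ is arbitrary. We call $(Y,Z)$ *$(\epsilon',\delta)$-private for $(a,b)$* if, for all events $B$,
$$\mathbb P_a\big((Y,Z)\in B\big)\le e^{\epsilon'}\,\mathbb P_b\big((Y,Z)\in B\big)+\delta,$$
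and likewise with $a$ and $b$ exchanged. Hamming distance is written $d_H$.

### 2.1 Motivation: the two losses do not add

Let the records be fair bits and let $Z$ be their sum. Alone, $Z$ gives an advantage of $O(n^{-1/2})$ in guessing $X_0$. The release
$$Y=X_0-\sum_{j\ge1}X_j+\mathrm{Laplace}(1/\epsilon)$$
is $\epsilon$-DP. But $Y+Z=2X_0+\mathrm{Laplace}(1/\epsilon)$, so the pair has loss at least $2\epsilon$ for every $n$.

The factor $2$ appears because changing $X_0$ with $Z$ fixed forces one other record to change. For general statistics we must count such compensating changes, and count only those that the adversary would not notice.

### 2.2 Proposal: repair numbers

**Definition 1 (Repair number).** A *$k$-repair* for $(a,b)$ is a random pair of tuples $U,V$, of a common and possibly random length $K\le k$, such that
$$t(a)+S(U)=t(b)+S(V)\quad\text{almost surely.}$$
It is *$m$-spread* if, for every $s\ge1$ and every Borel $A\subseteq\mathcal X^s$,
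$$\mathbb E\,\#\{(i_1,\dots,i_s)\text{ distinct}:(U_{i_1},\dots,U_{i_s})\in A\}\le m^sP^s(A),\tag{1}$$
and the same holds for $V$. The *repair number* $\tau(m)=\tau_{a,b}(m)$ is the least $k$ for which an $m$-spread $k$-repair exists, or $\infty$ if there is none.

Any selection from an iid sample of size $m$ satisfies (1). The condition thus says that neither the removed nor the inserted records would look out of place in such a sample. The function $\tau$ is nonincreasing, and we write $\tau(\infty)$ for its limit.

### 2.3 The repair number determines the loss

**Theorem 2 (Joint privacy loss).** Fix $P$, $t$, $a\ne b$, $n$ and $\eta\in(0,1]$.

(i) Let $k,m\ge1$ be integers with $\tau(m)\le k$, and put
$$\delta=2\exp\Big(-\frac{\eta^2}{72}\Big\lfloor\frac{n}{6km}\Big\rfloor\Big).$$
For every $\epsilon$-DP mechanism, $(Y,Z)$ is $((k+1)\epsilon+\eta,\ \delta)$-private for $(a,b)$.

More generally, let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that $\mathbb P(M_z(x)\in B)\le\psi(\mathbb P(M_z(x')\in B))$ for all $z$ and $B$ whenever $d_H(x,x')\le k+1$. Then
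$$\mathbb P_a\big((Y,Z)\in B\big)\le\psi\Big(e^\eta\,\mathbb P_b\big((Y,Z)\in B\big)\Big)+\delta.\tag{2}$$

(ii) For every integer $1\le r\le\tau(n/\eta)+1$ there is a Borel function $g(z,x)$, of sensitivity at most one in $x$ for each $z$, such that
$$\mathbb P_a\big(g(Z,X)=0\big)\ge1-2\eta,\qquad \mathbb P_b\big(g(Z,X)=r\big)\ge1-2\eta .$$

*Proof (Sketch).* A spread repair can be planted in a block of $6km$ records without changing the block's law by much. Many blocks can therefore absorb the target's change, and we use one chosen at random. Conversely, if no short spread repair exists, duality yields two likely sets of databases that are far apart whenever they share a value of $Z$. The query $g$ measures distance to one of them. ∎

Inequality (2) transfers the group guarantees of approximate DP and of $f$-DP (Dong et al., 2022) to the joint release. For a sequence of problems, we say that the *multiplier* is at most $r$ if (i) applies with $k=r-1$ and $\eta,\delta\to0$. It is at least $r$ if (ii) applies with $\eta\to0$.

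**Corollary 3 (Exact multiplier of a fixed model).** Let $t(a)\ne t(b)$. Then
$$\tau(\infty)=\min\{k:\text{ the laws of }t(a)+S_k\text{ and }t(b)+S_k\text{ are not mutually singular}\}.$$
If $\tau(\infty)=\infty$, then $Z$ alone reveals the secret almost surely. Otherwise let $r=\tau(\infty)+1$.

(i) For each $\eta>0$ there are $c,C>0$ such that every $\epsilon$-DP mechanism makes $(Y,Z)$ $(r\epsilon+\eta,\,Ce^{-cn})$-private.

(ii) For each $\epsilon'<r\epsilon$ there is $\delta_0>0$ such that, for every $n$, some $\epsilon$-DP mechanism violates $(\epsilon',\delta_0)$-privacy.

**Corollary 4 (Approximate $\epsilon$-TP).** In the setting of Theorem 2(i), there is a set of values $z$, of $\mathbb P_a$-probability at least $1-\sqrt\delta-\delta/\eta$, on which every $\epsilon$-DP mechanism and every event $B$ satisfy
$$\mathbb P_a(Y\in B\mid Z=z)\le e^{(k+1)\epsilon+3\eta}\,\mathbb P_b(Y\in B\mid Z=z)+\sqrt\delta .$$

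Remarks on Theorem 2: first, $Y$ may be the whole transcript of an adaptive sequence of releases. Their budgets compose as usual, and $\eta$ and $\delta$ are paid only once. Second, the database may contain any number of further records known to the adversary. They simply remain fixed in the proof, so $n$ counts only the uncertain records. Third, if the noisy releases never read $X_1,\dots,X_n$, the proof gives $\epsilon+\eta$. A curator can thus remove the multiplier by keeping enough uncertain records out of every noisy release.

## 3 Repair numbers of common statistics

### 3.1 Real-valued statistics

In this subsection, $P$ has a positive density on a connected open set $\mathcal X\subseteq\mathbb R^p$. The map $t:\mathcal X\to\mathbb R^d$ is $C^1$, and its image lies in no proper affine subspace. Let $k_*$ be the least $k$ such that $S:\mathcal X^k\to\mathbb R^d$ has a surjective derivative at some point.

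**Theorem 5 (Smooth sums).** We have $d/p\le k_*\le d$, and $\tau_{a,b}(\infty)\le k_*+1$ for all $a,b$. If $t$ is real analytic, then $\tau_{a,b}(\infty)\ge k_*$ for every $a$ and almost every $b$.

So for analytic $t$ the multiplier is $k_*+1$ or $k_*+2$ for almost all secrets. Each published number costs at most one further $\epsilon$, even at infinite precision. The same holds for statistics that are only asymptotically sums.

**Theorem 6 (Smooth estimators).** Let $Z_n:\mathcal X^{n+1}\to\mathbb R^d$ be symmetric and let $k=k_*+1$. Suppose there are vectors $c_n=c_n(X_{k+1},\dots,X_n)$ such that
$$(x_0,\dots,x_k)\mapsto nZ_n(x_0,\dots,x_k,X_{k+1},\dots,X_n)-c_n$$
converges in probability to $S$, in $C^1$ on compact sets. Then for fixed $a,b,\epsilon$ there is $\delta_n\to0$ such that every $\epsilon$-DP mechanism makes $(Y,Z_n)$ $((k_*+2)\epsilon,\delta_n)$-private.

The hypothesis is a differentiated form of asymptotic linearity, with $t$ as the influence function.

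### 3.2 Means and covariances in high dimension

The constants in Corollary 3 can deteriorate with the dimension. For second moments we can control them.

**Theorem 7 (Mean and covariance).** Let $P$ be a nondegenerate Gaussian law on $\mathbb R^p$, $p\ge2$, and let $t(x)=(x,xx^\top)$. Then $\tau(\infty)=p+1$ for all $a\ne b$. If $a$ and $b$ are within Mahalanobis distance $\sqrt{2p}$ of the mean, then
$$\tau(m)\le p+3\qquad\text{for all } m\ge p\,e^{C\sqrt{\log p}},$$
where $C$ is an absolute constant.

*Proof (Sketch).* A random linear combination of $p+3$ records acts as a virtual record, which can be exchanged with the target. If its coefficients are all small, no small group of records shows much trace of the exchange. ∎

Hence $p(p+3)/2$ exact numbers have a multiplier between $p+2$ and $p+4$ once $n\gg p^2e^{C\sqrt{\log p}}$. This sample size is nearly necessary. For $P=N(0,I)$ and typical $a,b$, the statistic $\sum_j\langle X_j,a\rangle^2/|a|^2$ is a function of $Z$. It shifts by about $p$ between the two secrets and has standard deviation $\sqrt{2n}$. So $Z$ alone reveals the secret when $n\ll p^2$.

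### 3.3 Discrete statistics under an arbitrary distribution

**Theorem 8 (Distribution-free multiplier).**

(i) Suppose that a sum of $k$ values of $t$ can take at most $H$ values, and that $P(\{b\})\ge\beta>0$. Then, for all $a$ outside a set of $P$-probability less than $\beta$,
$$\tau_{a,b}\big(4k^2H^{1/k}/\beta\big)\le k .$$

(ii) For each $\gamma>0$ there is $c>0$ with the following property. If $|\mathcal Z|\le n^\gamma$ and $P(\{\bot\})\ge n^{-c}$, then the multiplier for $(a,\bot)$ is at most $\lfloor\gamma\rfloor+2$ for all $a$ outside a set of probability $n^{-c}$. One may take $\eta=n^{-c}$ and $\delta=\exp(-\Omega(n^c))$.

(iii) If $\gamma$ is not an integer, there are models with $|\mathcal Z|\le n^\gamma$ and $P(\{\bot\})=1/2$ in which the multiplier is at least $\lfloor\gamma\rfloor+2$ for every $a\neq\bot$.

*Proof (Sketch).* Sample $k$ records from the exceptional set. Their sum carries at most $\log H$ nats, so it says little about one of them, and that record has a spread repair. This is a contradiction. The lower bound uses sets with distinct sums. ∎

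### 3.4 Examples

Derivations are in Appendix B.

**Example 1 (Moments of one variable).** Let $P$ have a positive density on an open interval, and let $t(x)=(x,\dots,x^d)$. The multiplier is exactly $d+1$ for all $a\ne b$ in the interval. An exact mean and variance turn $\epsilon$ into $3\epsilon$. Adding skewness and kurtosis gives $5\epsilon$.

**Example 2 (Gaussian mean).** Let $P$ be a nondegenerate Gaussian law, let $t(x)=x$, and let $D$ be the Mahalanobis distance from $a$ to $b$. For $m\ge3k$,
$$D\le k\Big(\sqrt{8\log\tfrac{m}{3k}}-1\Big)\ \Longrightarrow\ \tau(m)\le k\ \Longrightarrow\ D\le k\Big(\sqrt{8\log\tfrac mk}+1\Big).$$
If $\sqrt{\log n}\ll D\le n^{o(1)}$, the multiplier is therefore $(1+o(1))D/\sqrt{8\log n}$. Typical records in dimension $p$ have $D\approx\sqrt{2p}$. The semi-adjacency parameter is $2$ in every dimension, because one unrestricted record can absorb any change.

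**Example 3 (Overlapping counts).** Let $Z$ consist of any $d\le n^{1/4}$ counting queries, and let $P(\{\bot\})\ge n^{-1/32}$. For all $a$ outside a set of probability $n^{-1/32}$, the multiplier for $(a,\bot)$ is at most $2+8d\log(4d)/\log n$.

## 4 Discussion

Under a sampling model, an exact sum turns a guarantee for one record into the guarantee for a group. The size of the group is not simply the number of published values. It depends on how much of the target's change each other record can plausibly absorb.

The results have limits. They concern a given secret pair, and outlying records have larger repair numbers. They require $\delta>0$, since an unlikely value of $Z$ can disclose a record outright. The map $t$ must be fixed in advance. At finite $n$, the two parts of Theorem 2 evaluate $\tau$ at roughly $n/k$ and $n$, so they leave a gap where $\tau$ changes between those scales. Finally, the query in the lower bound may be expensive to compute. Whether efficient mechanisms have smaller multipliers is open.

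## Appendix A. Proofs

### A.1 Proof of Theorem 2(i)

**Step 1: planting a repair.** Let $(U,V)$ be an $m$-spread $k$-repair and let $\ell>k$. Place $U$ in $K$ of $\ell$ positions by a uniform random injection, and fill the other positions with independent draws from $P$. Call the result $X^*$. We claim that its density $L$ with respect to $P^\ell$ satisfies
$$\int L^2\,dP^\ell\le\Big(1+\frac m{\ell-k}\Big)^k.\tag{3}$$

By (1), the law of $U$ restricted to $\{K=j\}$ has a density $f_j$ with respect to $P^j$. Write $f_{j,\mathbf i}$ for its marginal on an ordered tuple $\mathbf i$ of distinct indices. Condition (1) says that
$$\rho_s:=\sum_j\sum_{|\mathbf i|=s}f_{j,\mathbf i}\le m^s\quad P^s\text{-almost everywhere},$$
and $\rho_0=1$. With $(\ell)_j$ the falling factorial,
$$L(x)=\sum_j\frac1{(\ell)_j}\sum_{\iota:[j]\hookrightarrow[\ell]}f_j(x_{\iota(1)},\dots,x_{\iota(j)}).$$

The left side of (3) equals $\mathbb E L(X^*)$. Condition on the set $I$ of planted positions and on their contents. For an injection $\iota$, let $T=\iota([j])\cap I$, and let $\mathbf i$ list the preimages of the elements of $T$ in order. Integrating the term for $\iota$ over the positions outside $I$ gives $f_{j,\mathbf i}(X^*_T)$. At most a fraction $1/(\ell)_{|T|}$ of the injections produce a given pair $(T,\mathbf i)$. The conditional expectation is therefore almost surely at most
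$$\sum_{T\subseteq I}\frac{\rho_{|T|}(X^*_T)}{(\ell)_{|T|}}\le\sum_{s}\binom ks\frac{m^s}{(\ell-k)^s}.$$
This proves (3).

Take $\ell=6km$. By (3) and Cauchy–Schwarz, the total variation distance from the law of $X^*$ to $P^\ell$ satisfies
$$\mathbb E\,(1-1/L(X^*))_+\le\tfrac12\sqrt{e^{1/5}-1}\le\tfrac14 .$$
Plant $V$ in the same positions, with the same filling, to obtain $X^{**}$ with density $L'$. The same bound holds for it. Weight the law of $(X^*,X^{**})$ by $\min\{1,1/L(X^*),1/L'(X^{**})\}$. The resulting measure has mass at least $1/2$, and both of its marginals are at most $P^\ell$. Normalizing gives a probability measure $\kappa$ with marginals $\kappa_1,\kappa_2\le2P^\ell$, concentrated on pairs $(u,v)$ with
$$d_H(u,v)\le k,\qquad t(a)+S(u)=t(b)+S(v).\tag{4}$$

**Step 2: many blocks.** We construct a measure $\Gamma$ on pairs of databases with three properties:

- It is concentrated on pairs with $S(x)=S(x')$ and $d_H(x,x')\le k+1$.
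- Its first marginal is at most $\mathbb P_a$, and its mass is at least $1-\delta$.
- Its second marginal is at most $e^\eta\,\mathbb P_b$.

Let $N=\lfloor n/\ell\rfloor$. If $\eta N<12$, then $\delta>1$ and $\Gamma=0$ suffices. So assume $\eta N\ge12$.

Write $P^\ell=\frac14\kappa_1+\frac14\kappa_2+\frac12\kappa_0$, where $\kappa_0$ is a probability measure. Generate $N$ disjoint blocks of $X_1,\dots,X_n$ by drawing independent labels $1,2,0$ with probabilities $\frac14,\frac14,\frac12$, and then drawing each block from the corresponding $\kappa_i$. Draw any leftover records from $P$.

Let $N_i$ count the blocks with label $i$, and let $G=\{N_2+1\le e^\eta N_1\}$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$N_1\ge\tfrac N4(1-\tfrac\eta3),\qquad N_2+1\le\tfrac N4(1+\tfrac\eta3)+1\le\tfrac N4(1+\tfrac{2\eta}3).$$
Since $1+2\eta/3\le e^\eta(1-\eta/3)$ on $[0,1]$, we have $\mathbb P(G)\ge1-\delta$.

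On $G$, choose a block with label $1$ uniformly. Replace its content $u$ by $v\sim\kappa(\cdot\mid u)$, relabel it $2$, and change $X_0$ from $a$ to $b$. Let $\Gamma$ be the law of the old and new databases, restricted to $G$. The first two properties follow from (4) and the bound on $\mathbb P(G)$.

For the third, note that given the old labels and the chosen block, the new blocks are independent with the laws prescribed by the new labels. It is thus enough to compare the laws of the labels. A new label vector with counts $(n_1,n_2)$ arises from $n_2$ old vectors. Each has the same prior probability as the new vector, and each selects the required block with probability $1/(n_1+1)$. These old vectors lie in $G$ only if $n_2/(n_1+1)\le e^\eta$. This proves the third property.

**Step 3: conclusion.** Put $h(x)=\mathbb P\big((M_{S(x)}(x),S(x))\in B\big)$. Under $\Gamma$ the two databases have the same sum, so the same $M_z$ is applied to both, and $h(x)\le\psi(h(x'))$. Hence
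$$\mathbb E_ah\le\delta+\int\psi(h(x'))\,d\Gamma\le\delta+\psi\Big(\int h(x')\,d\Gamma\Big)\le\delta+\psi(e^\eta\,\mathbb E_bh).$$
The middle step is Jensen's inequality, with the missing mass of $\Gamma$ placed at $0$, where $\psi\ge0$. This is (2). For $\epsilon$-DP take $\psi(s)=e^{(k+1)\epsilon}s$. The reverse inequality holds because $(V,U)$ is a repair for $(b,a)$. ∎

### A.2 Proof of Theorem 2(ii)

We use the duality theorem of Kellerer (1984) in the following form. For Borel probability measures $\mu,\nu$ on a Polish space $\Omega$ and a Borel set $E\subseteq\Omega^2$,
$$\sup_\pi\pi(E)=\inf\{\mu(A)+\nu(A'):E\subseteq(A\times\Omega)\cup(\Omega\times A')\},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$, and $A,A'$ over Borel sets.

Take $\mu=\nu=P^n$ and
$$E=\{(u,v):d_H(u,v)\le r-2,\ t(a)+S(u)=t(b)+S(v)\}.$$
Suppose a coupling gave $E$ mass at least $\eta$. Condition on $E$, and list the entries in which $u$ and $v$ differ. This is an $(r-2)$-repair for which the left side of (1) is at most $n^sP^s(A)/\eta$. It is thus $(n/\eta)$-spread, contradicting $r-2<\tau(n/\eta)$.

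So $E$ has a cover with $P^n(A)+P^n(A')<2\eta$. By Lusin's theorem there is a compact set $F$, disjoint from $A$, such that $P^n(F)\ge1-2\eta$ and $S$ is continuous on $F$. Define
$$g(z,x)=\min\Big\{r,\ \inf\{d_H(x,(a,u)):u\in F,\ t(a)+S(u)=z\}\Big\}.$$
For each $z$, this has sensitivity at most one. For $j<r$, the set $\{g\le j\}$ is the projection of a closed set along the compact factor $F$. It is therefore closed, so $g$ is Borel.

If $X=(a,u)$ with $u\in F$, then $g(Z,X)=0$. If $X=(b,v)$ with $v\notin A'$, then every $u$ in the infimum has $(u,v)\notin E$, so $d_H(u,v)\ge r-1$. Counting the target's record gives $g(Z,X)=r$. ∎

### A.3 Proof of Corollary 3

Suppose the laws of $t(a)+S_k$ and $t(b)+S_k$ have a common part of mass $\alpha>0$. Draw $z$ from its normalization. Then draw $U$ from $P^k$ given $t(a)+S(U)=z$, and $V$ from $P^k$ given $t(b)+S(V)=z$. Both tuples have law at most $P^k/\alpha$, so this repair is $(k/\alpha)$-spread.

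Conversely, a spread $k$-repair has $K=j$ with positive probability for some $j\le k$. On that event the laws of $U$ and $V$ are absolutely continuous with respect to $P^j$. So the laws of $t(a)+S_j$ and $t(b)+S_j$ are not singular. This proves the formula for $\tau(\infty)$. If it is infinite, the two laws of $Z$ are singular.

Part (i) is Theorem 2(i) with a fixed $m$. For (ii), note that $\tau(n/\eta)\ge r-1$ for all $n$ and $\eta$. Release $Y=g(Z,X)+\mathrm{Laplace}(1/\epsilon)$. Then
$$\mathbb P_a(Y\le0)-e^{\epsilon'}\mathbb P_b(Y\le0)\ge\tfrac12\big(1-e^{\epsilon'-r\epsilon}\big)-(1+2e^{\epsilon'})\eta,$$
and we take $\eta$ small. ∎

### A.4 Proof of Corollary 4

Assume $\delta<1$. Disintegrate $\mathbb P_a$, $\mathbb P_b$ and the measure $\Gamma$ of A.1 over $z$, with respect to a common dominating measure. Let $\nu_a(z)$, $\nu_b(z)$ and $\nu(z)$ be the masses of the three pieces. The support and domination properties of $\Gamma$ hold for these pieces at almost every $z$. At each such $z$, Step 3 gives, for all mechanisms and events,
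$$\nu_a\,\mathbb P_a(Y\in B\mid z)\le\nu_a-\nu+e^{(k+1)\epsilon+\eta}\,\nu_b\,\mathbb P_b(Y\in B\mid z).$$

The function $\nu_a-\nu$ is nonnegative and integrates to at most $\delta$. Hence the set $\{\nu_a-\nu>\sqrt\delta\,\nu_a\}$ has $\mathbb P_a$-probability at most $\sqrt\delta$. For $A=\{\nu_b>e^{2\eta}\nu_a\}$, Theorem 2(i) with a constant mechanism gives
$$e^{2\eta}\mathbb P_a(A)\le\mathbb P_b(A)\le e^\eta\mathbb P_a(A)+\delta,$$
so $\mathbb P_a(A)\le\delta/\eta$. Outside these two sets, divide by $\nu_a$. ∎

### A.5 Proof of Theorem 5

Let $d_k$ be the maximal rank of the derivative of $S$ on $\mathcal X^k$. Its image at $w$ is $\sum_j\operatorname{Im}Dt(w_j)$, so $d_k\le kp$. No proper subspace contains every $\operatorname{Im}Dt(x)$, since $\mathcal X$ is connected and $t(\mathcal X)$ has full affine span. Hence $d_{k+1}>d_k$ whenever $d_k<d$. This gives $d/p\le k_*\le d$.

Choose $w\in\mathcal X^{k_*}$ at which the rank is $d$. Then $S$ is a submersion at both $u=(b,w)$ and $v=(a,w)$, and $t(a)+S(u)=t(b)+S(v)$. Near this common value, the laws of $t(a)+S_{k_*+1}$ and $t(b)+S_{k_*+1}$ both have a component with almost everywhere positive density. Corollary 3 gives the upper bound.

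Now let $t$ be analytic and let $k<k_*$. Each maximal rank is attained on an open set of full measure. By the constant rank theorem, $S_k$ lies almost surely in a countable union $\mathcal N$ of $d_k$-dimensional manifolds. The law of $S_{k+1}$ is absolutely continuous with respect to $d_{k+1}$-dimensional Hausdorff measure, so it gives $t(a)+\mathcal N$ mass zero. By Fubini's theorem, for almost every $b$, the variable $t(b)+S_k$ avoids $t(a)+\mathcal N$ almost surely. The two laws in Corollary 3 are then singular. ∎

### A.6 Proof of Theorem 6

We first record a standard fact. Let $F$ be a $C^1$ submersion at a point, and let $\mu$ be an absolutely continuous law on a sufficiently small ball around it. If $F_n\to F$ in $C^1$ on that ball, then the images of $\mu$ under $F_n$ converge in total variation to its image under $F$.

To see this, append linear coordinates so that $F$, and $F_n$ for large $n$, become diffeomorphisms on the ball. For continuous compactly supported densities, use the change of variables formula and Scheffé's lemma. The general case follows by $L^1$ approximation, and dropping the extra coordinates cannot increase total variation.

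Apply the construction in A.3 to the restrictions of $P^k$ to small balls around the points $(b,w)$ and $(a,w)$ of A.5. This gives a repair $(U,V)$ supported on those balls and $m$-spread for a fixed $m$. Plant $U$, or $V$, among the $n$ records. By (3) with $\ell=n$, both planted laws are $o(1)$ from $P^n$ in total variation.

Condition on the planted positions and on the other records. By the symmetry of $Z_n$ and the fact above, the law of $nZ_n-c_n$ under $(a,U)$ converges to that of $t(a)+S(U)$, in total variation and in probability. Under $(b,V)$ it converges to the law of $t(b)+S(V)$, which is the same. We may therefore recouple $U$ and $V$ so that the two values of $Z_n$ agree with probability $1-o(1)$. The two databases differ in at most $k+1$ records, and group privacy finishes the proof. ∎

### A.7 Proof of Theorem 7

Invertible affine maps preserve repairs, so take $P=N(0,I_p)$.

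**The limit.** Write $\tilde x=(1,x)$. For a known number of records, the statistic is equivalent to $A=\sum_j\tilde x_j\tilde x_j^\top$. With $p$ other records, $\det(A-\tilde a\tilde a^\top)=0$ under $a$. Under $b$, this determinant is a polynomial in $x_1,\dots,x_p$. It is nonzero when $x_1=b$ and $\tilde a,\tilde b,\tilde x_2,\dots,\tilde x_p$ form a basis, so it is nonzero almost surely. The two laws are thus singular for $k=p$. They are then singular for all $k\le p$, since adding an independent record preserves a common part.

For $k=p+1$, the sample mean and the Wishart scatter matrix are independent and nondegenerate. So the matrix of the other records has a positive density on the positive definite matrices with top left entry $p+1$. For $A=\operatorname{diag}(p+2,\lambda I_p)$ and large $\lambda$, both $A-\tilde a\tilde a^\top$ and $A-\tilde b\tilde b^\top$ are such matrices. Hence $\tau(\infty)=p+1$.

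**The repair.** Let $k=p+3$, and write tuples as $k\times p$ matrices. Below, $c$ and $C$ are positive absolute constants that may change from line to line. Let
$$\mathbb S=\{q\in\mathbb R^k:|q|=1,\ \textstyle\sum_jq_j=1\},\qquad\mathbb S_0=\{q\in\mathbb S:\|q\|_\infty\le8/\sqrt k\}.$$
A uniform point of $\mathbb S$ can be generated as
$$q=\frac{\mathbf 1}k+\sqrt{1-\frac1k}\;\frac{\xi-\bar\xi\mathbf 1}{|\xi-\bar\xi\mathbf 1|},\qquad\xi\sim N(0,I_k).$$
If $(-1)^j\xi_j\in[1,2]$ for all $j$, then $|\xi_j-\bar\xi|\le4$ and $|\xi-\bar\xi\mathbf 1|^2\ge k/3$, so $q\in\mathbb S_0$. Thus $\mathbb S_0$ has measure at least $c^k$.

Draw $q$ uniformly from $\mathbb S_0$, let $G$ be an independent standard Gaussian matrix, and set
$$U=(I-qq^\top)G+qb^\top,\qquad V=(I-qq^\top)G+qa^\top .$$
Then $V^\top\mathbf 1-U^\top\mathbf 1=a-b$ and $V^\top V-U^\top U=aa^\top-bb^\top$, so this is a $k$-repair. We next bound the density of each set of rows $U_J$ with respect to $P^{|J|}$.

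**Few rows.** Let $1\le|J|\le k/128$ and $s=|q_J|$, so that $s^2\le64|J|/k\le1/2$. Given $q$, the matrix $U_J$ is standard Gaussian except that $y=U_J^\top q_J/s$ has law $N(sb,(1-s^2)I_p)$. Its density is therefore
$$(1-s^2)^{-p/2}\exp\Big(\frac{|y|^2}2-\frac{|y-sb|^2}{2(1-s^2)}\Big)\le\exp\Big(ps^2+2\sum_{j\in J}|q_j|\,|\langle U_j,b\rangle|\Big).$$
Given $q$, each $\langle U_j,b\rangle$ is Gaussian with mean $O(\sqrt p)$ and variance at most $2p$. So the event $E_1=\{\max_j|\langle U_j,b\rangle|\le C\sqrt{p\log p}\}$ has probability at least $7/8$. The law of $U_J$ restricted to $E_1$ has density at most $\exp(C|J|\sqrt{\log p})$.

**Many rows.** Suppose for the moment that $q$ is uniform on all of $\mathbb S$. Then $G^\top q\sim N(0,I_p)$ is independent of $q$, and the law of $G$ given $G^\top q=b$ is the law of $U$.

A uniform point on the unit sphere in $\mathbb R^{p+2}$ projects to a uniform point of the unit ball in $\mathbb R^p$. Hence, given $G$, the vector $G^\top q$ is uniform on an ellipsoid of volume
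$$v(G)=\omega_p(1-1/k)^{p/2}(\det W)^{1/2}.$$
Here $\omega_p$ is the volume of the unit ball and $W$ is the centered scatter matrix of $G$. By Bayes' rule, $U$ has density at most $1/(\phi(b)v)$, where $\phi$ is the standard normal density on $\mathbb R^p$. This holds for almost every $b$, and then for every $b$ because the law of $U$ is weakly continuous in $b$. With $q$ restricted to $\mathbb S_0$, the density is at most $\Lambda:=c^{-k}/(\phi(b)v)$.

Now $\det W$ is a product of independent $\chi^2$ variables with $3,\dots,p+2$ degrees of freedom, so $\mathbb E[1/\det W]=1/p!$. Using $\omega_p\ge(2/\sqrt p)^p$ and $|b|^2\le2p$, we obtain $\int\Lambda^2\,dP^k\le e^{Cp}$. Therefore $\mathbb E\Lambda(U)\le e^{Cp}$, and the event $E_2=\{\Lambda(U)\le8e^{Cp}\}$ has probability at least $7/8$. Restricted to $E_2$, the law of $U$ and all its marginals have density at most $8e^{Cp}$. For $|J|>k/128$ this is at most $e^{C|J|}$, after enlarging $C$.

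**Conclusion.** Condition $(U,V)$ on $E_1$, $E_2$ and their analogues for $V$. Their intersection has probability at least $1/2$. Every set of $j$ rows of either matrix then has density at most $2\exp(Cj\sqrt{\log p})$. There are at most $k^j$ ordered choices of rows, so (1) holds with $m=p\,e^{C\sqrt{\log p}}$. ∎

### A.8 Proof of Theorem 8

(i) The map $t$ has finite range, and $\tau_{a,b}$ depends on $a$ only through $t(a)$. So the set $A$ on which the conclusion fails is measurable. Suppose $P(A)\ge\beta$, and let $Q=P(\cdot\mid A)\le P/\beta$.

Draw $W_1,\dots,W_k$ independently from $Q$. Let $T_j=S(W_1,\dots,W_j)$, let $p_j$ be its mass function, and put $R_j=p_{j-1}(T_{j-1})/p_j(T_j)$. The product $R_1\cdots R_k=1/p_k(T_k)$ has mean at most $H$. So with probability at least $1/2$, some $R_j$ is at most $\Lambda:=(2H)^{1/k}$. Hence there are $j\le k$ and $a\in A$ such that $t(a)$ has positive probability under $Q$ and
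$$\mathbb P\big(R_j\le\Lambda\mid t(W_j)=t(a)\big)\ge\frac1{2k}.$$

Draw $W$ from $Q^{j-1}$ conditioned on $p_{j-1}(S(W))\le\Lambda\,p_j(t(a)+S(W))$. Then draw $V$ from $Q^j$ conditioned on $S(V)=t(a)+S(W)$, and let $U=(b,W)$. This is a $k$-repair for $(a,b)$.

The law of $W$ is at most $2kQ^{j-1}$. The density of $V$ with respect to $Q^j$, at a tuple with sum $z$, is either zero or at most
$$2k\,\frac{p_{j-1}(z-t(a))}{p_j(z)}\le2k\Lambda .$$
Both $Q$ and the point mass at $b$ are at most $P/\beta$. So any $s$ entries of $U$ or of $V$ have law at most $2k\Lambda\beta^{-s}P^s$. Condition (1) follows with $m=2k^2\Lambda/\beta\le4k^2H^{1/k}/\beta$. This contradicts $a\in A$.

(ii) Take $k=\lfloor\gamma\rfloor+1$, $c=(1-\gamma/k)/4$ and $\beta=\eta=n^{-c}$. Part (i) gives $m=O(n^{\gamma/k+c})$, so $\eta^2n/(km)=\Omega(n^c)$. Apply Theorem 2(i).

(iii) Let $s=\lfloor\gamma\rfloor$. If $s=0$, take $\mathcal X=\{\bot,a\}$ and let $Z$ be the parity of the number of records present. Then $\tau\ge1$, as required.

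Let $s\ge1$. For every prime $q$, there is a set $\mathcal D$ of $q-1$ residues modulo $q^s-1$ in which distinct multisets of size $s$ have distinct sums (Bose and Chowla, 1962; the case $s=1$ is trivial). By padding, the same holds for each size below $s$. Choose $q$ of order $n^{\gamma/s}$ with $(s+2)q^s\le n^\gamma$. Since $\gamma>s$, we have $q/n\to\infty$.

Let a record be $\bot$ with probability $1/2$, and otherwise uniform on $\mathcal D$. Put $t(\bot)=0$ and
$$t(x)=(x,1)\in\mathbb Z_{q^s-1}\times\mathbb Z_{s+2},\qquad x\in\mathcal D.$$
Consider an $s$-repair for $(a,\bot)$. The second coordinate forces $(a,U)$ and $(\bot,V)$ to contain equally many elements of $\mathcal D$, and this number is at most $s$. The first coordinate then forces the two multisets to coincide. So $V$ always contains $a$, and (1) requires $m\ge2(q-1)$. Thus $\tau(q)\ge s+1$ for large $n$. Apply Theorem 2(ii) with $\eta=n/q$. ∎

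## Appendix B. Derivations for the examples

**Example 1.** By Newton's identities, two tuples of the same length at most $d$ with equal first $d$ power sums coincide as multisets. So in any repair with $k<d$, the tuple $V$ contains $a$. This violates (1), and $\tau(\infty)\ge d$.

For the upper bound, let $f$ be the Chebyshev polynomial of degree $d+1$, rescaled to a compact subinterval whose interior contains $a$ and $b$. Move the endpoints slightly if needed, so that $|f(a)|,|f(b)|<1$. Then $f-f(a)$ and $f-f(b)$ each have $d+1$ distinct roots in the interval, say $(a,u)$ and $(b,v)$. The two polynomials differ by a constant, so their roots have equal first $d$ power sums. The derivative of $S$ is invertible at $u$ and at $v$, by the Vandermonde formula. As in A.5, $\tau(\infty)\le d$.

**Example 2.** Standardize so that $P=N(0,I)$ and $a-b=De_1$. Let $U_1,\dots,U_k$ be independent, with first coordinate uniform on the unit interval centered at $-D/2k$ and the other coordinates standard normal. Put $V_j=U_j+(D/k)e_1$. Each record has density at most $\sqrt{2\pi}\exp((D/k+1)^2/8)$ with respect to $P$. This gives the first implication.

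Conversely, take an $m$-spread $k$-repair and any $h\ge0$. By (1) with $s=1$, for $\xi\sim N(0,1)$,
$$\mathbb E\sum_j\langle V_j,e_1\rangle\le kh+m\,\mathbb E(\xi-h)_+\le kh+\frac{m\,e^{-h^2/2}}{\sqrt{2\pi}} .$$
The same bound holds for $-\mathbb E\sum_j\langle U_j,e_1\rangle$, and the two quantities add up to $D$. Taking $h=\sqrt{2\log(m/k)}$ gives the second implication. The asymptotic multiplier follows from Theorem 2 with $\eta=1/\log n$ and $m=\lfloor n/(D\log^3n)\rfloor$.

**Example 3.** Here $H\le(k+1)^d$. Take $k=\lceil8d\log(4d)/\log n\rceil$. For large $n$ we have $k+1\le4d$, so $H^{1/k}\le n^{1/8}$. With $\beta=\eta=n^{-1/32}$, Theorem 8(i) gives $km=O(n^{29/32})$. Theorem 2(i) then applies with $\delta=\exp(-\Omega(n^{1/32}))$.
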